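# Almost Compatible Conditional Distributions Are Close to Compatible Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein geodesic generator averages optimal transport maps from one observed domain. It produces exact Wasserstein barycenters when the latent distributions are *compatible*, that is, when their optimal maps compose around every triangle. We ask whether maps that almost compose must come from distributions that are close to compatible ones. We prove that they must. A family with triangle defect $H$ and total standard deviation $\sigma$ lies within Wasserstein distance $4\sqrt{\sigma H}$ of an exactly compatible family. The bound holds in every dimension and needs no density bounds or regularity of the maps. Its exponent $1/2$ is optimal for every dimension $d\ge 2$ and every number of domains $M\ge 3$. The bound improves to $3H$ if the latent dimension may grow by a logarithmic factor. Consequently, a generator with small defect is uniformly close to an exact generator for nearby data, although its output can be far from the barycenter of the original data.

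## 1. Introduction

Conditional generators are often asked for samples from domains that were never observed. The Wasserstein geodesic generator of Kim et al. (2023) encodes a sample from an anchor domain, transports it optimally to every other observed domain, averages the results, and decodes the average. With two observed domains, this traces a Wasserstein geodesic.

With three or more domains, optimal transport from domain $1$ to $i$ and then to $j$ need not agree with optimal transport from $1$ to $j$. The approximation theorem of Kim et al. is stated in terms of this discrepancy, which we call the *triangle defect*. The defect is computable from pairwise maps. It vanishes exactly when the latent distributions are compatible, and the generator then returns the barycenter for every choice of weights.

A trained model will at best have a small defect, which raises the following question.

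> If the triangle defect is small, can the distributions be moved slightly so that it becomes exactly zero? How far must they move?

There are two obstacles. Optimal maps may be discontinuous, so a small change in the distributions can create a large new defect. Compatibility is also overdetermined: for smooth potentials it requires their Hessians to commute at every point. We answer the question by a construction that works directly with the joint distribution of the transported samples.

The paper makes four contributions.

- We bound the distance to a compatible family by $4\sqrt{\sigma H}$, in every dimension and for every number of domains.
- We prove that the exponent $1/2$ is optimal whenever the question is nontrivial. For $M\ge4$ and $d\ge9$, it remains optimal when the defect is small from every anchor.
- We show that the generator is backward stable, simultaneously for all weights, although a small defect does not control its distance to the true barycenter.
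- We obtain a linear rate when additional latent coordinates are allowed.

Section 2 discusses earlier work. Section 3 gives the upper bound, Section 4 applies it to the generator, and Section 5 establishes sharpness. Proofs are collected in Appendix A.

## 2. Related Works

### 2.1 Compatible Distributions

Barycenters of compatible families are obtained by averaging transport maps (Boissard et al., 2015; Panaretos and Zemel, 2020; Werenski et al., 2024). The same average is used for general families in linearized optimal transport (Mérigot et al., 2020). Abdelgalil and Georgiou (2024) study the failure of Gaussian optimal maps to compose as a holonomy.

The closest quantitative work is by Moosmüller and Cloninger (2023) and Cloninger et al. (2023). They *assume* that the transformations generating the data are close to compatible ones, and deduce that linearization is almost isometric. We go in the opposite direction and derive closeness to an exact family from an observable defect. We know of no earlier bound of this kind.

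### 2.2 Wasserstein Barycenters

Barycenters were introduced by Agueh and Carlier (2011). Von Lindheim (2022) bounds the objective value of the anchored average using pairwise Wasserstein distances. Our result gives stability of the equality case in that pairwise lower bound. Carlier et al. (2022) and Han and Zhu (2026) study how barycenters and multi-marginal maps respond to perturbed marginals under regularity assumptions. Here the perturbation is the unknown.

### 2.3 Monotone Sets

Bartz et al. (2016) study sets whose two-marginal projections are all cyclically monotone. For two marginals, approximate subgradients can be corrected by the theorem of Brøndsted and Rockafellar (1965). Applied to each pair separately, that theorem gives conflicting corrections of the same marginal.

We borrow several ideas. Parametrizing a monotone set by the sum of its coordinates goes back to Minty (1962). Multi-marginal versions and their limitations are studied by Bartz et al. (2019) and Lim (2022). Our selection of points is a Vitali-type covering argument. Obtaining cyclical monotonicity from separation of points is a familiar device, used for example by Lavenant and Savaré (2026). Allowing the dimension to grow follows stability theory for approximate group representations (Gowers and Hatami, 2017).

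## 3. Theoretical Results on the Triangle Defect

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance. A family $\boldsymbol\mu=(\mu_1,\dots,\mu_M)$ consists of distributions on $\mathbb R^d$ with finite second moments. It is *admissible* if each member is absolutely continuous and compactly supported. In that case $T_{ij}$ denotes the unique optimal map from $\mu_i$ to $\mu_j$, and $T_{ji}\circ T_{ij}$ is the identity $\mu_i$-almost everywhere.

For a coupling $Z=(Z_1,\dots,Z_M)$ of $\boldsymbol\mu$, set

$$
\sigma=\sum_i\|Z_i-\mathbb EZ_i\|,\qquad
\gamma_{ij}=\|Z_i-Z_j\|^2-W_2^2(\mu_i,\mu_j),\qquad
\Gamma(Z)=\sum_{i<j}\gamma_{ij}.
$$

For weights $\alpha$ in the probability simplex, a barycenter minimizes $F_\alpha(\nu)=\sum_i\alpha_iW_2^2(\nu,\mu_i)$. It is unique for admissible families (Agueh and Carlier, 2011).

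### 3.2 Compatibility and the Triangle Defect

**Definition 1 (Compatibility).** A coupling $Z$ is *pairwise optimal* if $\Gamma(Z)=0$. A family is *compatible* if it has a pairwise optimal coupling. The distance to compatibility is

$$
D(\boldsymbol\mu)=\inf\Big\{\max_iW_2(\mu_i,\nu_i):\ \boldsymbol\nu\text{ is a compatible family on }\mathbb R^d\Big\}.
$$

**Definition 2 (Triangle defect).** For an admissible family, the defect from anchor $\ell$ is given by

$$
H_\ell^2=\sum_{i,j}\int|T_{ij}\circ T_{\ell i}-T_{\ell j}|^2\,d\mu_\ell .
$$

We write $H=H_1$. The *anchored coupling* is $Z_i=T_{1i}(Z_1)$ with $Z_1\sim\mu_1$. Thus $H^2=\sum_{i,j}h_{ij}^2$, where $h_{ij}=\|T_{ij}(Z_i)-Z_j\|$.

By uniqueness of optimal plans, an admissible family is compatible if and only if $H=0$, and then every $H_\ell$ vanishes.

**Lemma 3.** *The anchored coupling satisfies $\gamma_{ij}\le2h_{ij}h_{ji}$. In particular, $\Gamma(Z)\le H^2$, and for all weights $\alpha$,*

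$$
F_\alpha\Big(\mathrm{Law}\sum_i\alpha_iZ_i\Big)-\min F_\alpha\le\sum_{i,j}\alpha_i\alpha_jh_{ij}^2. \tag{1}
$$

Kim et al. (2023) state (1) with an additional factor $1/2$ on the right. We could not justify the last step of their proof, which passes from a difference of squared norms to the squared norm of a difference. We therefore prove Lemma 3 independently.

### 3.3 A Dimension-Free Upper Bound

The next theorem applies to arbitrary bounded couplings, including those produced by inexact transport maps.

**Theorem 4.** *Let $Z$ be a bounded random vector in $(\mathbb R^d)^M$ with $\Gamma(Z)>0$. On an extension of its probability space, there is a pairwise optimal $Y$ in $(\mathbb R^d)^M$, with admissible marginals, such that*

$$
\max_i\|Y_i-Z_i\|\le4\,\sigma^{1/2}\,\Gamma(Z)^{1/4}.
$$

The construction has three steps.

1. **Quantize.** Round $Z$ to a finite net whose local spacing grows with the local Kantorovich duality gap.
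2. **Shear.** Add a small multiple of the centered coordinate sum to every coordinate.
3. **Smooth.** Add the same small uniform noise to every coordinate.

The shear gives every transport cycle a gain proportional to its squared step lengths. Quantization makes the steps long enough for this gain to cover the duality gap, for all pairs of domains at once.

Define the gap in the pairwise lower bound for the barycenter cost by

$$
\Gamma_*=M\min_\nu\sum_iW_2^2(\nu,\mu_i)-\sum_{i<j}W_2^2(\mu_i,\mu_j).
$$

**Theorem 5.** *Every admissible family satisfies*

$$
D(\boldsymbol\mu)\le4\,\sigma^{1/2}\,\Gamma_*^{1/4}\le4\sqrt{\sigma H}.
$$

That is, checking the triangles through one anchor certifies that an exactly compatible family is nearby.

## 4. Consequences for the Generator

### 4.1 Motivation

One might hope that a small defect places the generated distribution near the true barycenter. This is false.

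**Example 6.** For every $\varepsilon\in(0,1)$, there is an admissible family of four distributions in the ball of radius $2$ in $\mathbb R^3$ such that $H\le5\varepsilon$, but the law of $\frac14\sum_iZ_i$ is at distance more than $1/2$ from the equally weighted barycenter.

The appropriate guarantee is therefore a *backward error* bound, which compares the output with the exact answer for nearby data.

### 4.2 Backward Stability

We use the setting of Kim et al. (2023), with $p=2$ and latent space $\mathbb R^d$. The metric on data–label pairs is

$$
d_{\rm Enc}\big((x,c),(x',c')\big)=\big|({\rm Enc}(x,c),c)-({\rm Enc}(x',c'),c')\big|.
$$

Their conditions take the following form.

- **(A1)** For each label $c$, ${\rm Enc}(\cdot,c)$ and ${\rm Gen}(\cdot,c)$ are mutually inverse measurable maps.
- **(A2)** The laws $\mu_i$ of ${\rm Enc}(X,c_i)$ given $C=c_i$ form an admissible family.
- **(A3)** The maps between observed domains are optimal for $d_{\rm Enc}^2$.

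For weights $\alpha$, the generator returns ${\rm Gen}(\sum_i\alpha_iZ_i,\bar c)$ with label $\bar c=\sum_i\alpha_ic_i$. Denote the law of this data–label pair by $\mathbb P_\alpha$.

**Corollary 7.** *Under (A1)–(A3), there are conditional distributions at $c_1,\dots,c_M$, again satisfying (A2), with the following property. Let $\mathbb Q_\alpha$ be the output of the generator built from them, using their optimal maps and the same ${\rm Enc}$ and ${\rm Gen}$. Then for every $\alpha$, $\mathbb Q_\alpha$ is their exact barycenter and*

$$
W_2(\mathbb P_\alpha,\mathbb Q_\alpha;d_{\rm Enc})\le4\sqrt{\sigma H}.
$$

One perturbation serves all weights. At the vertices of the simplex, the inequality bounds the change in the observed distributions themselves.

### 4.3 Additional Latent Coordinates

The latent dimension is a modelling choice, and enlarging it changes the rate. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+N}$.

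**Theorem 8.** *Let $\boldsymbol\mu$ be admissible with $H>0$, and suppose each $\mu_i$ is supported in a ball of radius $R$. Put $N=\lceil16d\log(1+2MR/H)\rceil$. There is an admissible compatible family $\boldsymbol\nu$ on $\mathbb R^{d+N}$ with*

$$
\max_iW_2(\mu_i,\nu_i)\le3H.
$$

## 5. Sharpness

### 5.1 An Obstruction to Extension

Call a subset of $(\mathbb R^d)^M$ *compatible* if all its two-marginal projections are cyclically monotone.

**Definition 9 (Blocking).** A finite compatible set $A$ *blocks* $o\in\mathbb R^d$ if $o$ is in the interior of ${\rm conv}\{a_1:a\in A\}$ and there is no tuple $b$ with $b_1=o$ for which $A\cup\{b\}$ is compatible.

Blocking is impossible for $M=2$, because a finite cyclically monotone set lies in the subdifferential of a finite convex function (Rockafellar, 1966). It occurs for three marginals.

**Proposition 10.** *The following sets exist, and their points can be chosen to have distinct first coordinates.*

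*(i) For $d\ge2$, a finite set in $(\mathbb R^d)^3$ that blocks a point.*

*(ii) For $d\ge9$, a finite set $A\subset(\mathbb R^d)^4$ that blocks $0$, together with vectors $u_2,u_3,u_4$ such that*

$$
\{(a_1,a_i,a_j):a\in A\}\cup\{(0,u_i,-u_j),\,(0,-u_i,u_j)\} \tag{2}
$$

*is compatible whenever $2\le i<j\le4$.*

### 5.2 Lower Bounds

**Theorem 11.** *In each case below, there are constants $c,C>0$ and, for all small $\varepsilon>0$, admissible families supported in a fixed ball with the stated properties.*

*(i) For $d\ge2$ and $M\ge3$: $H\le C\varepsilon^2$ and $D(\boldsymbol\mu)\ge c\varepsilon$.*

*(ii) For $d\ge9$ and $M\ge4$: $\max_\ell H_\ell\le C\varepsilon^2$ and $D(\boldsymbol\mu)\ge c\varepsilon$.*

*(iii) For $d\ge2$ and $M\ge3$: $H\le C\varepsilon$, and every compatible $\boldsymbol\nu$ with $\nu_1=\mu_1$ satisfies $\max_iW_2(\mu_i,\nu_i)\ge c$.*

Every family is compatible when $d=1$ or $M\le2$. Part (i) therefore shows that the exponents of $H$ and $\Gamma_*$ in Theorem 5 are optimal in every nontrivial case. Part (ii) shows that checking all anchors does not improve the general rate. Part (iii) shows that the anchor itself must be allowed to move.

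The square root arises as follows. We put anchor mass $\varepsilon^2$ at a blocked point and shrink the other domains by the factor $\varepsilon$. These two effects multiply in the defect. A repair must either remove the blocked mass or reshape another domain, and each option costs order $\varepsilon$.

## 6. Conclusion

Optimal transport maps that almost compose come from distributions close to an exactly compatible family. The sharp rate is the square root of the triangle defect, with a universal constant. This gives a backward error guarantee for the Wasserstein geodesic generator without regularity assumptions on its maps.

We have not determined the exponent for $\max_\ell H_\ell$ when $M=3$ or $2\le d\le8$. We also do not know the smallest number of additional coordinates that permits a linear rate.

## Appendix A. Theoretical Results with Proofs

### A.1 Preliminaries on Cycles and Nets

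We use these standard facts about the quadratic cost (Villani, 2009, Chapter 5).

- A plan with finite second moments is optimal if and only if its support is cyclically monotone. Hence a coupling is pairwise optimal if and only if its support is compatible.
- For compactly supported marginals, the dual problem has continuous optimizers.
- A weak limit of optimal plans supported in a fixed compact set is optimal.

For cyclic sequences $(u^k)$ and $(v^k)$, indexed by $k\in\mathbb Z/n$, define

$$
\mathcal C(u,v)=\sum_k\langle u^k,v^k-v^{k+1}\rangle .
$$

This form is bilinear and is unchanged by translating either sequence. It satisfies $\mathcal C(u,u)=\frac12\sum_k|u^k-u^{k+1}|^2$. A set is compatible exactly when $\mathcal C(z_i,z_j)\ge0$ for all its cycles $(z^k)$ and all $i,j$. In particular, dilating each coordinate by its own positive factor preserves compatibility.

Let $Z$ be a bounded coupling, with compact support $K$. For $i\ne j$, duality gives continuous potentials $\varphi_{ij}$ such that

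$$
g_{ij}(z):=\varphi_{ij}(z_i)+\varphi_{ji}(z_j)-\langle z_i,z_j\rangle\ge0
$$

on the product of the marginal supports, and $\mathbb Eg_{ij}(Z)=\gamma_{ij}/2$. Summing the inequalities $\langle z_i^k,z_j^{k+1}\rangle\le\varphi_{ij}(z_i^k)+\varphi_{ji}(z_j^{k+1})$ around a cycle in $K$ gives

$$
\mathcal C(z_i,z_j)\ge-\sum_kg_{ij}(z^k). \tag{3}
$$

Put $S(z)=\sum_iz_i$, $G=\sum_{i<j}g_{ij}$, and $G_\eta=G+\eta$. Then $\mathbb EG(Z)=\Gamma(Z)/2$.

**Lemma 12.** *For all $\kappa,\eta>0$, there are a finite set $\mathcal N\subset K$ and a Borel map $q:K\to\mathcal N$ such that*

$$
|S(a)-S(b)|^2\ge\kappa\big(G_\eta(a)+G_\eta(b)\big)\quad\text{for distinct }a,b\in\mathcal N, \tag{4}
$$

*and, for every $z\in K$,*

$$
\begin{gathered}
G_\eta(q(z))\le G_\eta(z),\qquad |S(z)-S(q(z))|^2\le2\kappa G_\eta(z),\\
\sum_i|z_i-q(z)_i|^2\le(2\kappa+4)G_\eta(z).
\end{gathered} \tag{5}
$$

*Proof.* Choose a minimizer $a$ of $G$ on $K$. Remove the relatively open set

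$$
\{z:|S(z)-S(a)|^2<2\kappa G_\eta(z)\},
$$

which contains $a$, and set $q=a$ on it. Repeat on the compact remainder while it is nonempty.

If $b$ is chosen after $a$, then $G_\eta(b)\ge G_\eta(a)$ and $|S(b)-S(a)|^2\ge2\kappa G_\eta(b)$. This proves (4). The chosen values of $S$ are $\sqrt{2\kappa\eta}$-separated in a bounded set, so the procedure terminates. The first two inequalities in (5) hold by construction.

For the third, let $\Delta_i=z_i-q(z)_i$. Applying (3) to the cycle $(z,q(z))$ gives $\langle\Delta_i,\Delta_j\rangle\ge-g_{ij}(z)-g_{ij}(q(z))$. Hence

$$
\sum_i|\Delta_i|^2=\Big|\sum_i\Delta_i\Big|^2-2\sum_{i<j}\langle\Delta_i,\Delta_j\rangle\le2\kappa G_\eta(z)+4G_\eta(z).\qquad\blacksquare
$$

Call a cycle *reduced* if its consecutive entries, including the last and the first, are distinct.

**Lemma 13.** *Let $y(a)$, $a\in\mathcal N$, be finitely many tuples, and let $\eta>0$. Suppose $\mathcal C(y_i,y_j)\ge n\eta$ for all $i\ne j$ along every reduced cycle of length $n$ in $\mathcal N$. Then, for all small $r>0$, the set*

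$$
\{(y_1(a)+ru,\dots,y_M(a)+ru):a\in\mathcal N,\ |u|\le1\}
$$

*is compatible.*

*Proof.* Let $L$ bound all distances $|y_i(a)-y_i(b)|$. Consider a cycle $(a^k,u^k)$ with exactly $n$ indices for which $a^k\ne a^{k+1}$. Deleting repetitions shows that $\mathcal C(y_i,y_j)\ge n\eta$. Both $\mathcal C(u,y_j)$ and

$$
\mathcal C(y_i,u)=\sum_k\langle y_i(a^k)-y_i(a^{k-1}),u^k\rangle
$$

are at least $-nL$. Since $\mathcal C(u,u)\ge0$, we obtain $\mathcal C(y_i+ru,y_j+ru)\ge n(\eta-2rL)\ge0$ for small $r$. ∎

Below, $U$ is uniform on the unit ball of the ambient space and independent of everything else.

### A.2 Proofs of Theoretical Results

#### A.2.1 Proof of Lemma 3

Let $Z_j'=T_{ij}(Z_i)$ and $Z_i'=T_{ji}(Z_j)$. The pairs $(Z_i,Z_j')$ and $(Z_i',Z_j)$ are optimal couplings of $\mu_i$ and $\mu_j$, and $(Z_i',Z_j')$ is another coupling of them. Therefore

$$
\begin{aligned}
\gamma_{ij}&\le\|Z_i-Z_j\|^2+\|Z_i'-Z_j'\|^2-\|Z_i-Z_j'\|^2-\|Z_i'-Z_j\|^2\\
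&=-2\,\mathbb E\langle Z_i-Z_i',Z_j-Z_j'\rangle\le2h_{ji}h_{ij}\le h_{ij}^2+h_{ji}^2 .
\end{aligned}
$$

Summation gives $\Gamma(Z)\le H^2$.

Next recall the identity

$$
\sum_i\alpha_i|w-z_i|^2=\Big|w-\sum_i\alpha_iz_i\Big|^2+\sum_{i<j}\alpha_i\alpha_j|z_i-z_j|^2.
$$

Gluing optimal plans from any $\nu$ to the $\mu_i$ gives the first inequality below. Taking $w=\sum_i\alpha_iZ_i$ gives the last, for any coupling $Z$:

$$
\sum_{i<j}\alpha_i\alpha_jW_2^2(\mu_i,\mu_j)\le\min F_\alpha\le F_\alpha\Big(\mathrm{Law}\sum_i\alpha_iZ_i\Big)\le\sum_{i<j}\alpha_i\alpha_j\|Z_i-Z_j\|^2. \tag{6}
$$

The two ends differ by $\sum_{i<j}\alpha_i\alpha_j\gamma_{ij}$, which proves (1). ∎

#### A.2.2 Proof of Theorem 4

Write $\Gamma=\Gamma(Z)$. Since $\Gamma>0$, also $\sigma>0$. Put $t=2\Gamma^{1/4}\sigma^{-1/2}$.

If $t>1$, take $Y_i=\mathbb EZ_i+rU$. This coupling is pairwise optimal, and $\|Y_i-Z_i\|\le\sigma+r<2\sigma^{1/2}\Gamma^{1/4}+r$. A small $r$ proves the claim.

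Suppose $t\le1$. Apply Lemma 12 with $\kappa=(1+2t)/t^2$, and define

$$
y_i(a)=a_i+t\big(S(a)-\mathbb ES(Z)\big),\qquad a\in\mathcal N.
$$

Along a reduced cycle $(a^k)$ of length $n$, for $i\ne j$,

$$
\mathcal C(y_i,y_j)=\mathcal C(a_i,a_j)+t\,\mathcal C(a_i,S)+t\,\mathcal C(S,a_j)+t^2\,\mathcal C(S,S).
$$

By (3) and $\mathcal C(u,u)\ge0$, each of $\mathcal C(a_i,a_j)$, $\mathcal C(a_i,S)$, and $\mathcal C(S,a_j)$ is at least $-\sum_kG(a^k)$. By (4), $\mathcal C(S,S)\ge\kappa\sum_kG_\eta(a^k)$. Thus

$$
\mathcal C(y_i,y_j)\ge(1+2t)\sum_k\big(G_\eta(a^k)-G(a^k)\big)\ge n\eta .
$$

By Lemma 13, $Y_i=y_i(q(Z))+rU$ is pairwise optimal for small $r$. Its marginals are finite mixtures of uniform distributions on balls, so they are admissible.

Finally,

$$
Y_i-Z_i=\big(q(Z)_i-Z_i\big)+t\big(S(q(Z))-S(Z)\big)+t\big(S(Z)-\mathbb ES(Z)\big)+rU .
$$

Using (5), $2\,\mathbb EG_\eta(Z)=\Gamma+2\eta$, and $t\le1$, we get

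$$
\begin{aligned}
\|Y_i-Z_i\|&\le\big(\sqrt{\kappa+2}+t\sqrt\kappa\big)\sqrt{\Gamma+2\eta}+t\sigma+r\\
&\le\frac{\sqrt5+\sqrt3}{t}\sqrt{\Gamma+2\eta}+t\sigma+r .
\end{aligned}
$$

Since $\sqrt5+\sqrt3<4$, we can choose $\eta$ and then $r$ so small that this is at most $4\sqrt\Gamma/t+t\sigma=4\sigma^{1/2}\Gamma^{1/4}$. ∎

#### A.2.3 Proof of Theorem 5

Let $Z_0'$ follow the equally weighted barycenter. Glue optimal plans from $Z_0'$ to obtain a coupling $Z'$ of $\boldsymbol\mu$. Then

$$
\sum_{i<j}\|Z_i'-Z_j'\|^2\le M\sum_i\|Z_i'-Z_0'\|^2,
$$

so $\Gamma(Z')\le\Gamma_*$. The first inequality follows from Theorem 4, or trivially if $\Gamma(Z')=0$. For the anchored coupling $Z$, equation (6) with equal weights gives $\Gamma_*\le\Gamma(Z)$, and $\Gamma(Z)\le H^2$ by Lemma 3. ∎

#### A.2.4 Proof of Example 6

Set

$$
(u_1,u_2,u_3,u_4)=\big(e_1,\ e_2,\ \varepsilon(e_1+e_3),\ \varepsilon(e_2-e_3)\big),\qquad v_i=u_i+\tau(e_1+e_2),
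$$

with $\tau>0$ small. Let $\mu_i$ be the law of $\pm v_i+rU$, with a fair sign.

All products $\langle v_i,v_j\rangle$ are positive except $\langle v_3,v_4\rangle$, which is negative. At $r=0$, the unique optimal plans therefore preserve signs, except for the pair $(3,4)$, whose plan reverses them. By stability of optimal plans, $H^2\to4|v_3|^2+4|v_4|^2$ as $r\to0$. This limit is less than $25\varepsilon^2$ for small $\tau$. The generated law tends to the uniform law on

$$
\pm w,\qquad w=\tfrac14(1+\varepsilon+4\tau)(e_1+e_2).
$$

By the gluing argument behind (6), every barycenter at $r=0$ is the law of $\frac14\sum_is_iv_i$ under a coupling of signs that maximizes $\mathbb E\sum_{i<j}s_is_j\langle v_i,v_j\rangle$. At $\tau=0$, the sum is $\varepsilon(s_1s_3+s_2s_4)-\varepsilon^2s_3s_4$. Its only maximizers are $\pm(1,-1,1,-1)$, and this persists for small $\tau$. The barycenter at $r=0$ is thus unique and is uniform on

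$$
\pm w',\qquad w'=\tfrac14\big((1+\varepsilon)(e_1-e_2)+2\varepsilon e_3\big).
$$

The barycenters for $r>0$ converge to it, by compactness and uniform convergence of the objectives. Since $w\perp w'$, the limiting squared distance is $|w|^2+|w'|^2>1/4$. A small $r>0$ gives the example. ∎

#### A.2.5 Proof of Corollary 7

Apply Theorem 4 and Lemma 3 to the anchored coupling, taking $Y=Z$ if $\Gamma(Z)=0$. Define the new conditional distributions as the laws of ${\rm Gen}(Y_i,c_i)$.

By uniqueness of optimal plans, $Y$ is the anchored coupling of its marginals. For $Y$, the two ends of (6) coincide, so $\sum_i\alpha_iY_i$ follows their barycenter. Moreover,

$$
\Big\|\sum_i\alpha_i(Y_i-Z_i)\Big\|\le4\sqrt{\sigma H}.
$$

By (A1), the squared $d_{\rm Enc}$-Wasserstein distance between distributions with labels $c,c'$ is the squared latent distance plus $|c-c'|^2$. The label part of the barycenter objective is minimized at $\bar c$. Both claims follow. ∎

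#### A.2.6 Proof of Theorem 8

Apply Lemma 12 to the anchored coupling with $\kappa=1$ and $\eta=H^2/2$, so that $\mathbb EG_\eta(Z)\le H^2$. The points $S(a)$, $a\in\mathcal N$, are $H$-separated in a ball of radius $MR$. Comparing volumes gives $|\mathcal N|\le(1+2MR/H)^d$.

By Hoeffding's inequality, two independent uniform vectors in $\{\pm N^{-1/2}\}^N$ have inner product above $1/2$ with probability at most $e^{-N/8}$. Since $N\ge16\log|\mathcal N|$, a union bound gives unit vectors $v(a)\in\mathbb R^N$ with all pairwise inner products at most $1/2$.

Put $w(a)=\sqrt{2G_\eta(a)}\,v(a)$ and $y_i(a)=(a_i,w(a))$. For $a\ne b$,

$$
|w(a)-w(b)|^2\ge\tfrac12\big(|w(a)|^2+|w(b)|^2\big)=G_\eta(a)+G_\eta(b).
$$

Together with (3), this gives $\mathcal C(y_i,y_j)=\mathcal C(a_i,a_j)+\mathcal C(w,w)\ge n\eta$ on reduced cycles of length $n$. By Lemma 13, $Y_i=y_i(q(Z))+rU$ is pairwise optimal for small $r$. By (5),

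$$
|y_i(q(z))-(z_i,0)|^2\le6G_\eta(z)+2G_\eta(z).
$$

Hence $\|Y_i-(Z_i,0)\|\le\sqrt8H+r\le3H$ for small $r$. ∎

#### A.2.7 Proof of Proposition 10

**Part (i).** For $d=2$, let $A$ consist of the following six tuples.

| | First coordinate | Second coordinate | Third coordinate |
|---|---|---|---|
| $a^1$ | $(8,9)$ | $(1,0)$ | $(0,1)$ |
| $a^2$ | $(-10,9)$ | $(0,0)$ | $(-1,0)$ |
| $a^3$ | $(1,0)$ | $(1,0)$ | $(1,0)$ |
| $a^4$ | $(-1,0)$ | $(0,0)$ | $(-1,0)$ |
| $a^5$ | $(-1,18)$ | $(0,0)$ | $(-1,3)$ |
| $a^6$ | $(1,18)$ | $(1,0)$ | $(-1,3)$ |

At the first coordinate $(s,t)$, the other two coordinates are the gradients of the convex functions $\max\{0,s\}$ and $\max\{t,-s,s,3t-s-30\}$. So the projections $(1,2)$ and $(1,3)$ are cyclically monotone. For the projection $(2,3)$, only horizontal components contribute to $\mathcal C$. They form the monotone set $\{(0,-1),(1,-1),(1,0),(1,1)\}\subset\mathbb R\times\mathbb R$, which is therefore cyclically monotone. Hence $A$ is compatible.

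The point $o=(-2,9)$ is interior to the triangle with vertices $a_1^2,a_1^4,a_1^5$. Suppose $b=(o,b_2,b_3)$ extends $A$, and let $\xi$ be the horizontal component of $b_3$.

- Monotonicity gives $\langle b_2,o-a_1^k\rangle\ge0$ for $k=2,4,5$. Thus $b_2=0$.
- The inequality $\langle b_2-a_2^6,b_3-a_3^6\rangle\ge0$ then gives $\xi\le-1$.
- Along the cycle $(a^1,b,a^2,a^3)$, we have $\mathcal C(z_3,z_1)=0+8\xi+11-7$. Thus $\xi\ge-1/2$.

This contradiction shows that $A$ blocks $o$.

For $d>2$, append every $w\in\{-1,0,1\}^{d-2}$ to each first coordinate. Append zeros to the other coordinates and to $o$. The same proof applies, with the triangle replaced by its product with a cube and the cycle taken at $w=0$.

**Part (ii).** Order $J=\{2,3,4\}$ cyclically, and write $j^+$ and $j^-$ for successor and predecessor. Choose nine orthonormal vectors $e_j,f_j,f_j'$, $j\in J$, and put

$$
u_j=e_j+f_j-f_{j^-}.
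$$

Then $\langle u_j,u_{j^+}\rangle=-1$. Let $B_i$ consist of the vectors of an orthonormal basis of $u_i^\perp$, each multiplied by $\pm1/25$. For $i\in J$, $s=\pm1$, and $w\in B_i$, include in $A$ the *type $i$* tuple

$$
\begin{aligned}
a_1&=s\,i\,(e_{i^+}+e_{i^-})+w, & a_i&=u_i,\\
a_{i^+}&=s\,i\,e_{i^+}+f_{i^+}+f_i, & a_{i^-}&=s\,i\,e_{i^-}-f_{i^-}+f_{i^+}.
\end{aligned}
$$

Include one further tuple $\hat a$, with

$$
\hat a_1=5(e_2+e_3+e_4),\qquad \hat a_j=5e_j+\tfrac12(f_j'-f_{j^-}').
$$

The first coordinates are distinct. We verify that the sets (2) are compatible, which also proves that $A$ is compatible.

*The projection $(1,j)$.* The values of coordinate $j$ in (2) are distinguished by their integer $e_j$-component $k$. Denote them by $v_k$. Then $v_{\pm1}=\pm u_j$, all other values have $|k|\ge2$, and $|v_k|\le6$. Consider the convex function

$$
\phi(z)=\max_k\{\langle v_k,z\rangle-k^2/2\}.
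$$

For $z\in{\rm span}(e_2,e_3,e_4)$ and $\zeta=\langle z,e_j\rangle$, the $k$-th term equals $\zeta^2/2-(k-\zeta)^2/2$.

For a tuple of $A$ not of type $j$, with $w$ omitted, $\zeta$ equals the index of its value $v_k$. That term is maximal by a margin of at least $1/2$. Adding $w$ changes differences between terms by at most $12/25$, so it remains maximal. For a type $j$ tuple, and at the origin, the terms $k=\pm1$ beat all others by the same estimate. These two terms are equal because $w\perp u_j$. Hence the projection lies in the subdifferential of $\phi$.

*The projection $(j,j^+)$.* Only the components along $(f_j,f_j')$ contribute to $\mathcal C$. In these components, every pair is one of

$$
\big((1,0),(1,0)\big),\qquad\big((-1,0),(-1,0)\big),\qquad\big((0,\tfrac12),(0,-\tfrac12)\big).
$$

The two-point cycles have sums $4$, $3/4$, and $3/4$. Both three-point cycles have sum $11/4$. Every cycle decomposes into simple cycles, so this projection is cyclically monotone.

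*Blocking.* The first coordinates of the type $j$ tuples form a symmetric set spanning $u_j^\perp$. In particular, $0$ is interior to the convex hull of all first coordinates.

Suppose $b$ extends $A$ and $b_1=0$. Then $\langle b_j-u_j,-a_1\rangle\ge0$ for every type $j$ tuple. By symmetry, $b_j=\xi_ju_j$ for a scalar $\xi_j$. Comparison with $\hat a$ gives

$$
0\le\langle b_j-\hat a_j,\ b_{j^+}-\hat a_{j^+}\rangle=-\xi_j\xi_{j^+}-\tfrac14 .
$$

Thus $\xi_2\xi_3$, $\xi_3\xi_4$, and $\xi_4\xi_2$ are all negative. Their product is a square, which is a contradiction. ∎

#### A.2.8 Proof of Theorem 11

Let $A$ have distinct first coordinates and block $o$. For $0<\tau<1$, let $A_\tau$ be its image under the shear that fixes $a_1$ and replaces $a_j$ by $a_j+\tau(a_1-o)$ for $j\ge2$. By bilinearity, applying this shear to any compatible set gives

$$
\mathcal C(z_i,z_j)\ge\tau^2\,\mathcal C(z_1,z_1)\qquad\text{for all }i,j \tag{7}
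$$

on every cycle of the image. The right side is positive whenever the cycle contains two different first coordinates. In particular, each coordinate is injective on $A_\tau$.

We first show that blocking forces a hole in all nearby compatible families.

**Lemma 14.** *Fix a sufficiently small $\tau>0$, and let $\rho_i$ be the marginals of the uniform law on $A_\tau$. There is $c_0>0$ such that every compatible $\boldsymbol\nu$ with $\max_iW_2(\nu_i,\rho_i)\le c_0$ satisfies $\nu_1(B(o,c_0))=0$.*

*Proof.* We claim that if a finite set $A'$ blocks $o$, there is no sequence of compatible sets $E^n$ with both of these properties: ${\rm dist}(a,E^n)\to0$ for all $a\in A'$, and some $b^n\in E^n$ satisfy $b_1^n\to o$.

Otherwise, choose $a^n\in E^n$ converging to each $a\in A'$. Monotonicity gives

$$
\langle b_j^n,a_1^n-b_1^n\rangle\le\langle a_j^n,a_1^n-b_1^n\rangle=O(1).
$$

For large $n$, the convex hull of the vectors $a_1^n-b_1^n$ contains a fixed ball about the origin. Thus $b^n$ is bounded. A subsequential limit extends $A'$ at $o$, which proves the claim.

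Applying the claim to $A$ shows that $A_\tau$ blocks $o$ for all small $\tau$. Fix such a $\tau$.

If the lemma fails, there are pairwise optimal laws $\pi^n$ whose marginals converge to the $\rho_i$ and whose first marginals charge $B(o,1/n)$. By tightness, a subsequence converges weakly to a coupling $\pi$ of the $\rho_i$. Every point of ${\rm supp}\,\pi$ is a limit of points of ${\rm supp}\,\pi^n$, so $\pi$ is pairwise optimal.

By (7) and Birkhoff's theorem, the unique optimal plan from $\rho_1$ to $\rho_j$ sends $a_1$ to $a_j$ for $a\in A_\tau$. Hence $\pi$ is uniform on $A_\tau$. The sets $E^n={\rm supp}\,\pi^n$ now contradict the claim for $A'=A_\tau$. ∎

It suffices to prove (i) and (iii) for $M=3$, and (ii) for $M=4$. Repeating a member of a family only repeats terms in the defects, and subfamilies of compatible families are compatible. Take $A$ from Proposition 10(i) for parts (i) and (iii), and from Proposition 10(ii) for part (ii).

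**Construction.** Let $\beta_1=\delta_o$. For $j\ge2$, let $\beta_j$ be a finitely supported law, specified below, that shares no atom with $\rho_j$. Set

$$
\rho_i^\varepsilon=(1-\varepsilon^2)\rho_i+\varepsilon^2\beta_i,\qquad
\tilde\mu_i=\rho_i^\varepsilon*{\rm Law}(rU).
$$

Let $\mu_1=\tilde\mu_1$. For $j\ge2$, let $\mu_j$ be the dilation of $\tilde\mu_j$ by $\varepsilon$. Let $L$ be the diameter of the union of the supports of all $\rho_i$ and $\beta_i$. We take $\varepsilon<1$ and $r$ small enough that $L\varepsilon+r\le c_0/2$. Then $W_2(\tilde\mu_i,\rho_i)\le c_0/2$.

**Distance to compatibility.** Suppose a compatible $\boldsymbol\nu$ satisfies $\max_iW_2(\nu_i,\mu_i)<c_0\varepsilon/2$. Dilating $\nu_2,\dots,\nu_M$ by $1/\varepsilon$ gives a compatible family within $c_0$ of $(\rho_i)$. By Lemma 14, $\nu_1(B(o,c_0))=0$.

However, $\mu_1$ gives mass at least $\varepsilon^2$ to $B(o,c_0/2)$. Thus $W_2(\nu_1,\mu_1)\ge c_0\varepsilon/2$, a contradiction. We conclude that

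$$
D(\boldsymbol\mu)\ge c_0\varepsilon/2. \tag{8}
$$

**The defect.** Label each atom $a_i$ of $\rho_i$ by its tuple $a\in A_\tau$, and label all atoms of $\beta_i$ by $*$. Let $m$ be the largest mass that changes label in any optimal plan between two of the $\rho_i^\varepsilon$.

For small $r$, the balls supporting $\tilde\mu_i$ are disjoint and inherit these labels. By stability of optimal plans, each optimal map $\tilde T_{ij}$ from $\tilde\mu_i$ to $\tilde\mu_j$ changes the label on mass at most $m+o(1)$ as $r\to0$. Outside a set of mass $3m+o(1)$, both $\tilde T_{ij}\circ\tilde T_{\ell i}$ and $\tilde T_{\ell j}$ therefore preserve labels. On that good set, their values are within $2r$ of each other unless the label is $*$. Consequently,

$$
\limsup_{r\to0}\int|\tilde T_{ij}\circ\tilde T_{\ell i}-\tilde T_{\ell j}|^2\,d\tilde\mu_\ell
\le3mL^2+\varepsilon^2\,{\rm diam}({\rm supp}\,\beta_j)^2. \tag{9}
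$$

Passing from $\tilde{\boldsymbol\mu}$ to $\boldsymbol\mu$ multiplies this integral by $\varepsilon^2$ when $j\ge2$ and leaves it unchanged when $j=1$.

**Parts (i) and (iii).** For $j\ge2$, take $\beta_j$ to be any point mass outside ${\rm supp}\,\rho_j$. Under an optimal plan between $\rho_i^\varepsilon$ and $\rho_j^\varepsilon$, the two labels have the same law. Their joint law therefore decomposes into simple cycles with positive weights.

A cycle of length at least two that avoids $*$ would put all pairs $(a_i^k,a_j^{k+1})$ in the support of the plan. Cyclical monotonicity would then give $\mathcal C(a_i,a_j)\le0$, contrary to (7). So every nontrivial cycle passes through $*$, and $m\le(|A|+1)\varepsilon^2$.

The right side of (9) is thus $O(\varepsilon^2)$. For $\ell=1$, the terms with $j=1$ vanish exactly, since $T_{i1}\circ T_{1i}$ is the identity. All other terms gain the factor $\varepsilon^2$ under dilation. Choosing $r$ small in terms of $\varepsilon$ gives $H\le C\varepsilon^2$. With (8), this proves (i).

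The undilated family $\tilde{\boldsymbol\mu}$ has $H\le C\varepsilon$, and $\tilde\mu_1$ charges $B(o,c_0)$. By Lemma 14, every compatible family with first member $\tilde\mu_1$ is at distance at least $c_0/2$ from $\tilde{\boldsymbol\mu}$. This proves (iii).

**Part (ii).** Here $o=0$. For $j\ge2$, let $\beta_j$ be uniform on $\{\pm u_j\}$. Apply the shear to a set (2), which leaves its two additional tuples unchanged. Give each of them weight $\varepsilon^2/2$ and label $*$, and give every other tuple weight $(1-\varepsilon^2)/|A|$. The resulting law has marginals $\rho_1^\varepsilon,\rho_i^\varepsilon,\rho_j^\varepsilon$.

Different labels have different first coordinates. By (7), every cycle containing two labels has a positive sum for every pair of coordinates. In particular, $\beta_j$ and $\rho_j$ share no atom.

Let $k,l$ be two of the three coordinates. By gluing, any plan between $\rho_k^\varepsilon$ and $\rho_l^\varepsilon$ is the law of $(z_k,z_l')$, where $z$ and $z'$ both follow the law just defined. Decompose the law of $(z,z')$ into weighted cycles. The cost of the plan exceeds that of $(z_k,z_l)$ by twice the weighted sum of the cycle sums $\mathcal C(z_k,z_l)$. An optimal plan must therefore preserve labels.

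Every pair of domains occurs in one of the sets (2), so $m=0$. The right side of (9) is then zero for $j=1$ and at most $L^2\varepsilon^2$ for $j\ge2$, for every anchor $\ell$. After dilation, a sufficiently small $r$ gives $\max_\ell H_\ell\le C\varepsilon^2$. With (8), this proves (ii). ∎
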